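# Size-Independent Sharpness of Semidefinite Bounds for Static Response of Uncertain Trusses

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper proves a sharpness guarantee for the bounding ellipsoid that semidefinite programming (SDP) provides for the static response of an uncertain truss. The member stiffnesses vary independently within a relative tolerance $\delta<1$, and the load parameters range over a product of balls. Let $V$, $W$ and $E$ be the sizes of the SDP ellipsoid, the minimum bounding ellipsoid and the elementary energy bound. We show that
$$W\le V\le 8\,W^{1-\kappa}E^{\kappa},\qquad \kappa=\frac{15}{15+\log_2(1/\delta)},$$
whatever the number of members, the geometry, the nominal stiffnesses and the number of observed displacements. Unless P = NP, no polynomial-time method improves the exponent $\kappa$ by more than an absolute constant factor.

The guarantee extends to finite element models whose element stiffness matrices range over independent matrix intervals. It fails for a beam with a single uncertain modulus. If arbitrarily many bars may share a modulus, then no polynomial-time method has such a guarantee unless P = NP.

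**Keywords**

Semidefinite program; Uncertain linear equations; Interval analysis; Grothendieck inequality; Hardness of approximation

## 1 Introduction

This paper asks how much a polynomial-time method must overestimate the static response of a structure whose stiffnesses and loads are unknown but bounded. An outer bound certifies safety. Without a guarantee of sharpness, however, a large bound does not show that any admissible structure actually has a large response.

Convex models [5] and interval methods [17] are the established non-probabilistic approaches. Exact bounds for general interval equations are NP-hard to compute; see [18]. Calafiore and El Ghaoui [7] obtained bounding ellipsoids for uncertain linear equations by *semidefinite programming* (SDP). Kanno and Takewaki developed such bounds for trusses [11] and for general structures [12]. They found the bounds tight in experiments, and noted at the end of [12] that no theory of this sharpness was available. Closely related relaxations are now used in photonic design, where computed bounds are also observed to be nearly attained [3, 9].

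Guarantees independent of the problem size are known when the parameters enter with low degree. Examples are the matrix cube theorem [6], Nesterov's $\pi/2$ theorem [16] and Grothendieck's inequality [2]. Exactness is known in special cases with very few constraints [8]. A displacement, in contrast, is a rational function of the stiffnesses, and its expansion has terms of every order. General polynomials of higher degree satisfy no analogous inequality [4, 10]. In the related stability problem, the gap of the SDP bound is unbounded as the size grows [20].

We prove that the SDP bound nevertheless has a size-independent guarantee. Suppose that the members of a truss have independent relative tolerances of at most $\delta<1$, and that the load parameters range over a product of balls. With $V$, $W$ and $E$ as in the abstract, Theorem 5.5 gives
$$W\le V\le 8\,W^{1-\kappa}E^{\kappa},\qquad \kappa=\kappa(\delta)=\frac{15}{15+\log_2(1/\delta)}. \tag{1}$$
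Thus the ratio $V/W$ can be large only if the true variation is a tiny fraction of the energy bound. To our knowledge, this is the first guarantee for these ellipsoids that is uniform in the size of the structure and accounts for all orders of the stiffness perturbation.

The form of (1) is forced. Unless P = NP, no polynomial-time method achieves a bounded ratio, and none achieves (1) with the exponent $c_0\kappa$, where $c_0>0$ is an absolute constant (Theorem 6.2). In this sense the SDP is optimal among polynomial-time methods.

Inequality (1) also holds for frames and solids if each element stiffness matrix ranges over a full matrix interval. It does not cover the beam model of [12], in which one modulus multiplies three deformation modes. Section 6.3 shows that it is false for that model.

The proof uses three known ideas: the description of scaling bounds by operator-valued uncertainty [19], Krivine's lattice form of Grothendieck's inequality [14], and a Maurey-type factorization [15]. The new ingredient is a rounding procedure that fixes the members in successive groups. Each round loses a constant factor, while the deformation of the members not yet fixed decays geometrically. The number of rounds therefore does not depend on the number of members.

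Section 2 collects the tools. Sections 3 and 4 define the uncertainty model and the three ellipsoids. Section 5 proves (1), section 6 proves the lower bounds, and section 7 concludes.

## 2 Preliminary results

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm. The space $\mathbb R^r=\mathbb R^{r_1}\times\dots\times\mathbb R^{r_s}$ is divided into $s$ blocks, and $x_i$ denotes the $i$th block of $x\in\mathbb R^r$. The *support* of $x$ is $\{i\mid x_i\ne0\}$. For $J\subseteq\{1,\dots,s\}$, the vector $x_J$ is obtained by setting the blocks outside $J$ to zero. The complement of $J$ is $\bar J$. Define
$$\mathcal D=\{\Delta=\mathrm{Diag}(\Delta_1,\dots,\Delta_s)\mid \Delta_i=\Delta_i^{\rm T}\in\mathbb R^{r_i\times r_i},\ \|\Delta_i\|\le1\}.$$

### 2.1 Random vectors

Let $\mathcal H=L^2[0,1]$, regarded as a space of real random variables. For $X\in\mathcal H^k$ put $\|X\|=(\mathbb E\,X^{\rm T}X)^{1/2}$. Ordinary vectors are identified with constant random vectors. A real matrix acts on random vectors with its usual norm.

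Let $\mathcal Z\supseteq\mathcal D$ be the set of operators $Z=\mathrm{Diag}(Z_1,\dots,Z_s)$, where each $Z_i$ is a linear contraction of $\mathcal H^{r_i}$. For $X,Y\in\mathcal H^r$,
$$Y=ZX\ \text{ for some }Z\in\mathcal Z\iff \|Y_i\|\le\|X_i\|,\quad i=1,\dots,s. \tag{2}$$
Indeed, one may take each $Z_i$ of rank at most one. If $X$ and $Y$ are constant, then $Z$ can instead be taken in $\mathcal D$ and zero outside the support of $X$, by using multiples of reflections or of the identity.

### 2.2 Technical lemmas

**Lemma 2.1 (Grothendieck's inequality; for the constant see [13]).** *For any real matrix $(a_{jk})$ and unit vectors $U_j,U'_k\in\mathcal H$,*
$$\sum_{j,k}a_{jk}\langle U_j,U'_k\rangle\le1.8\max_{\epsilon_j,\epsilon'_k=\pm1}\sum_{j,k}a_{jk}\epsilon_j\epsilon'_k .$$

A seminorm $\eta$ on $\mathbb R^m$ is *monotone* if $\eta(a)\le\eta(b)$ whenever $|a|\le|b|$ componentwise. For $X\in\mathcal H^n$, let $[X]\in\mathbb R^n$ be the vector of the norms of its scalar components.

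**Lemma 2.2 (Krivine; see [14, Theorem 1.f.14]).** *Let $\eta$ be a monotone seminorm on $\mathbb R^m$, $T\in\mathbb R^{m\times n}$ and $X\in\mathcal H^n$. There exists $x\in\mathbb R^n$ with $|x|=[X]$ and $\eta([TX])\le1.8\,\eta(Tx)$.*

*Proof.* Choose $g$ such that $g^{\rm T}a\le\eta(a)$ for all $a$, with equality at $a=[TX]$. Monotonicity gives $|g|^{\rm T}|a|\le\eta(a)$. Write the $j$th component of $TX$ as $[TX]_jU_j$ and the $k$th component of $X$ as $[X]_kU'_k$, with unit vectors $U_j,U'_k$. Then
$$\eta([TX])\le\sum_{j,k}|g_j|T_{jk}[X]_k\langle U_j,U'_k\rangle .$$
By Lemma 2.1, this is at most $1.8\,|g|^{\rm T}|Tx|\le1.8\,\eta(Tx)$ for some $x$ with components $\pm[X]_k$. □

## 3 Uncertain linear equations

Consider a linearly elastic structure with $s$ members and $n^{\rm d}$ degrees of freedom. Write the nominal stiffness matrix of member $i$ as $\widetilde K_i=B_i^{\rm T}B_i$, with $B_i\in\mathbb R^{r_i\times n^{\rm d}}$. Stack the $B_i$ into a matrix $B$, and put $\widetilde K=B^{\rm T}B$. The uncertain equilibrium equations are
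$$\sum_{i=1}^sB_i^{\rm T}(I+\delta_i\Delta_i)B_i\,u=\widetilde f+F\zeta,\qquad \Delta\in\mathcal D,\quad\zeta\in\mathcal B. \tag{3}$$
Here
$$\mathcal B=\{\zeta=(\zeta_1,\dots,\zeta_{n^{\rm f}})\mid\|\zeta_l\|\le1,\ l=1,\dots,n^{\rm f}\}$$
is a product of balls of arbitrary dimensions. This covers certain loads, interval loads, and an independent ellipsoid of forces at each node.

**Assumption 3.1.** *$\widetilde K$ is positive definite, and $0\le\delta_i\le\delta$ for all $i$, where $0<\delta<1$.*

The assumption is in force throughout. A member with $\delta_i=0$ is certain.

**Example 3.2 (trusses).** For a bar, $r_i=1$ and $\Delta_i\in[-1,1]$. Equation (3) then says that the elastic moduli vary independently in the intervals $[(1-\delta_i)\widetilde a_i,(1+\delta_i)\widetilde a_i]$ about their nominal values $\widetilde a_i$. This is the truss model of [12]. ■

**Example 3.3 (matrix intervals).** For a beam or solid element, (3) allows every element stiffness matrix $K_i$ with
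$$(1-\delta_i)\widetilde K_i\preceq K_i\preceq(1+\delta_i)\widetilde K_i.$$
For $r_i>1$ this set is larger than the set of scalar multiples of $\widetilde K_i$ used in [12]. ■

We observe the response $G^{\rm T}u\in\mathbb R^\mu$, where $G$ is a given matrix. Define
$$D=\mathrm{Diag}(\delta_1I,\dots,\delta_sI),\qquad N=-B\widetilde K^{-1}B^{\rm T}D,$$
$$\phi(\zeta)=B\widetilde K^{-1}(\widetilde f+F\zeta),\qquad C_0=G^{\rm T}\widetilde K^{-1}B^{\rm T}.$$
Since $B\widetilde K^{-1}B^{\rm T}$ is an orthogonal projection, $\|N\|\le\delta$. The member deformations $z=Bu$ are the unique solution of
$$z=\phi(\zeta)+N\Delta z, \tag{4}$$
and $G^{\rm T}u=C_0z$. Finally, put
$$R=\max_{\zeta\in\mathcal B}\|\phi(\zeta)\|,\qquad \Gamma=C_0C_0^{\rm T}=G^{\rm T}\widetilde K^{-1}G.$$
Thus $R^2$ is the largest compliance of the nominal structure.

## 4 Minimum bounding ellipsoid and its approximation

### 4.1 Ellipsoids

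For $P\succeq O$, let
$$\mathcal E(P,\widehat u)=\{y\in\mathbb R^\mu\mid(y-\widehat u)(y-\widehat u)^{\rm T}\preceq P\}.$$
We call $(\mathrm{tr}\,P)^{1/2}$ the *size* of this ellipsoid. Let $W$ be the infimum of the sizes of the ellipsoids containing $G^{\rm T}u$ for all solutions of (3). For $\mu=1$, $W$ is half the length of the exact response interval.

By (4), $\|z\|\le R/(1-\delta)$. Hence the *energy ellipsoid* $\mathcal E(R^2\Gamma/(1-\delta)^2,0)$ is a bounding ellipsoid. Its size is
$$E=\frac{R\,(\mathrm{tr}\,\Gamma)^{1/2}}{1-\delta}\ \ge\ W .$$

### 4.2 Semidefinite formulation

For $\xi=(q,\zeta,t)$ with $q\in\mathbb R^r$ and $t\in\mathbb R$, put
$$u(\xi)=\widetilde K^{-1}(t\widetilde f+F\zeta-B^{\rm T}q).$$
Define a vector $e$, a matrix $\widehat G$ and a symmetric matrix $Y(w)$ by $e^{\rm T}\xi=t$, $\widehat G^{\rm T}\xi=G^{\rm T}u(\xi)-t\widehat u$ and
$$\xi^{\rm T}Y(w)\xi=\sum_iw_{{\rm a}i}\big(\delta_i^2\|B_iu(\xi)\|^2-\|q_i\|^2\big)+\sum_lw_{{\rm f}l}\big(t^2-\|\zeta_l\|^2\big). \tag{5}$$
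The SDP in the variables $P$, $\widehat u$ and $w$ is
$$\inf\left\{\mathrm{tr}\,P:\ \begin{pmatrix}P&\widehat G^{\rm T}\\ \widehat G&ee^{\rm T}-Y(w)\end{pmatrix}\succeq O,\ \ w\ge0\right\}. \tag{6}$$
Let $V$ be the square root of its value.

A solution of (3) gives a vector $\xi=(D\Delta Bu,\zeta,1)$ with $u(\xi)=u$ and $\xi^{\rm T}Y(w)\xi\ge0$. Hence every feasible point of (6) gives a bounding ellipsoid, and $W\le V$.

For $\vartheta\ge1$, let $V_\vartheta$ be defined like $V$, with $\delta_i$ replaced by $\delta_i/\vartheta$ in (5). The quantities $W$ and $E$ always refer to the original tolerances.

### 4.3 Relaxed solutions

Call $z\in\mathcal H^r$ a *relaxed solution at level $\vartheta$* if
$$z=\phi(\zeta)+\vartheta^{-1}NZz$$
for some $Z\in\mathcal Z$ and some random vector $\zeta$ with $\|\zeta_l\|\le1$ for all $l$, in the norm of section 2.1. For a matrix $C\in\mathbb R^{\mu\times r}$ and a vector $c\in\mathbb R^\mu$, denote the true worst case by
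$$\omega(C,c)=\max\{\|C(I-N\Delta)^{-1}\phi(\zeta)-c\|:\ \Delta\in\mathcal D,\ \zeta\in\mathcal B\}.$$

**Proposition 4.1.** *Let $a,b>0$. Suppose that*
$$\|Cz-c\|\le a\,\omega(C,c)+\frac{bR}{1-\delta}\|C\| \tag{7}$$
*for all $C$, $c$ and all relaxed solutions $z$ at level $\vartheta$. Then $V_\vartheta\le2(aW+bE)$.*

*Proof.* Let $\mathcal E(P^*,\widehat u)$ be any bounding ellipsoid for (3). For $\varepsilon>0$ put
$$P=4a^2P^*+\frac{4b^2R^2}{(1-\delta)^2}\Gamma+\varepsilon I,\qquad C=P^{-1/2}C_0,\qquad c=P^{-1/2}\widehat u .$$
Both terms on the right of (7) are less than $1/2$. Hence $\|Cz-c\|<1$ for every relaxed solution.

Put $S=ee^{\rm T}-\widehat GP^{-1}\widehat G^{\rm T}$, and form $Y$ with the tolerances $\delta_i/\vartheta$. We claim that $S-Y(w)\succ O$ for some $w\ge0$. Otherwise, separation from the positive definite cone gives a nonzero $X\succeq O$ with
$$\mathrm{tr}\,X(S-Y(w))\le0\quad\text{for all }w\ge0.$$
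Write $X=\mathbb E\,\xi\xi^{\rm T}$, where $\xi=(q,\zeta,t)$ is a random vector whose last component is a constant $t\ge0$. With $z=Bu(\xi)$ we obtain
$$\|q_i\|\le(\delta_i/\vartheta)\|z_i\|,\qquad\|\zeta_l\|\le t,\qquad\|Cz-tc\|\ge t .$$

If $t=0$, then $\zeta=0$ and $\|q\|\le\delta\|z\|\le\delta\|q\|$, so $X=O$. We may therefore scale to $t=1$. By (2), $q=\vartheta^{-1}DZz$ for some $Z\in\mathcal Z$. Then $z$ is a relaxed solution with $\|Cz-c\|\ge1$, which is a contradiction.

By the Schur complement, $(P,\widehat u,w)$ makes the matrix in (6) positive definite. Let $\varepsilon\to0$ and minimize over $(P^*,\widehat u)$. □

**Remark 4.2.** For trusses with the present load model, (6) has the same value as Problem (67) of [12]. That problem assumes that $F$ has full column rank, keeps $u$ as a variable, and imposes the remaining linear equations through a multiplier $w_0$. Restricting its matrix inequality to the subspace defined by these equations gives (6), after a rescaling of the $q_i$.

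Conversely, a point at which the matrix in (6) is positive definite is feasible in [12] for large $w_0$, by Finsler's lemma. Our proof produces such points, so they are dense in the feasible set. For frames, the problem in [12] has additional multipliers, and its value is at most $V^2$. ■

## 5 Sharpness of the semidefinite approximation

### 5.1 A seminorm that controls the relaxation

Fix $C$, $c$ and a matrix $M\in\mathbb R^{r\times r}$ with $\|M\|<1$. For $X\in\mathcal H^r$ define
$$\nu(X)=\nu_M(X)=\sup_{Z^1,Z^2,\ldots\in\mathcal Z}\ \sum_{k\ge1}\big\|C(MZ^k)\cdots(MZ^1)X\big\|,$$
where the superscripts are indices. This is a seminorm, and the definition gives
$$\nu(X)\le\frac{\|M\|}{1-\|M\|}\|C\|\,\|X\|, \tag{8}$$
$$\nu(X)=\sup_{Z\in\mathcal Z}\big\{\|CMZX\|+\nu(MZX)\big\}. \tag{9}$$

Since $\mathcal Z$ is closed under products, $\nu(ZX)\le\nu(X)$. By (2), $\nu(X)$ is therefore a nondecreasing function of the block norms $\|X_i\|$ alone. In particular,
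$$\eta(y,x)=\|y\|+\nu(x)$$
is a monotone seminorm on $\mathbb R^{\mu+r}$, and $\eta([Y],[X])=\|Y\|+\nu(X)$ for random vectors.

**Proposition 5.1.** *Let $M=N/\vartheta$. Every relaxed solution at level $\vartheta$ satisfies*
$$\|Cz-c\|\le1.8\max_{\zeta\in\mathcal B}\big\{\|C\phi(\zeta)-c\|+\nu(\phi(\zeta))\big\}.$$

*Proof.* Expanding $z=\sum_{k\ge0}(MZ)^k\phi(\zeta)$ gives
$$\|Cz-c\|\le\|C\phi(\zeta)-c\|+\nu(\phi(\zeta)),$$
where $\zeta$ is random. The pair $(C\phi(\zeta)-c,\phi(\zeta))$ is a linear function of $(\zeta,1)$. Lemma 2.2 replaces $(\zeta,1)$ by a constant vector $(\zeta',\pm1)$ with $\zeta'\in\mathcal B$, at the cost of the factor $1.8$. An overall change of sign makes the last component $+1$. □

**Proposition 5.2.** *For each $x\in\mathbb R^r$ there exists $\Delta\in\mathcal D$, zero outside the support of $x$, such that*
$$\nu(x)\le1.8\big(\|CM\Delta x\|+\nu(M\Delta x)\big).$$

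*Proof.* For $Z\in\mathcal Z$, apply Lemma 2.2 to the random vector $Zx$ and the map $q\mapsto(CMq,Mq)$. The resulting constant vector $q$ has $\|q_i\|\le\|x_i\|$. Hence $q=\Delta x$ with $\Delta$ of the required kind. These matrices $\Delta$ form a compact set, so the assertion follows from (9). □

The next result finds a group of members that carries most of a given vector and on which $\nu$ is controlled by the Euclidean norm.

**Proposition 5.3.** *Let $x\in\mathbb R^r$ and $L>0$. There is a subset $A$ of the support of $x$ such that*
$$\|x-x_A\|\le\nu(x)/L,\qquad \nu(v_A)\le L\|v_A\|\quad\text{for all }v\in\mathbb R^r.$$

*Proof.* Write $\nu(X)^2=\Phi(\|X_1\|^2,\dots,\|X_s\|^2)$. The function $\Phi$ is nonnegative and positively homogeneous of degree one.

It is also superadditive. Take $X$ and $X'$, each with a sequence of contractions, and let $a_k$ and $a'_k$ be the terms of the two series in the definition of $\nu$. Identify $\mathcal H\oplus\mathcal H$ isometrically with $\mathcal H$, and take direct sums of the vectors and of the contractions. The squared block norms add, and the new series is
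$$\sum_k(a_k^2+a_k'^2)^{1/2}\ge\Big[\Big(\sum_ka_k\Big)^2+\Big(\sum_ka'_k\Big)^2\Big]^{1/2}.$$
Thus $\Phi$ is superadditive, and hence concave.

Restrict $\Phi$ to the coordinates in the support of $x$. The point $(\|x_i\|^2)_i$ is interior to this orthant, so $\Phi$ has a supergradient $g$ there. By homogeneity,
$$\nu(v)^2\le\sum_ig_i\|v_i\|^2$$
for all $v$ supported within the support of $x$, with equality at $v=x$. In particular, $g\ge0$. The set $A=\{i\mid x_i\neq 0,\ g_i\le L^2\}$ has both properties. □

### 5.2 Rounding by successive groups of members

Repeating Proposition 5.2 would produce a different $\Delta$ at each order of the expansion, whereas a structure has only one. Reusing the same $\Delta$ could cancel what earlier steps have gained. The following construction assigns each member once and controls the feedback through the members already assigned.

**Proposition 5.4.** *Suppose that*
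$$\beta\ge1,\qquad0<\rho\le\tfrac18,\qquad0<h\le\frac{\rho}{15},\qquad\beta\|M\|\le\frac h{1+h},$$
*and put*
$$\alpha=\frac{1+1.8/\beta}{1-4.5\,h/\rho}\ \le\ 4.$$
*For every $\phi\in\mathbb R^r$ and every integer $m\ge0$, there exists $\Delta\in\mathcal D$ such that*
$$\|C\phi-c\|+\nu(\phi)\le\alpha^m\Big(\|C(I-\beta M\Delta)^{-1}\phi-c\|+h\rho^m\|C\|\,\|\phi\|\Big). \tag{10}$$

*Proof.* The assertion is trivial if $\phi=0$ or if the left-hand side vanishes. Otherwise, scale $\phi$ and $c$ so that $\|\phi\|=1$.

For $t=0,1,\dots$ we construct a set $J_t$ of fixed members and a matrix $\Delta^{(t)}\in\mathcal D$ that is zero outside $J_t$. Write
$$z^{(t)}=(I-\beta M\Delta^{(t)})^{-1}\phi,\qquad x^{(t)}=z^{(t)}_{\bar J_t},\qquad\Psi_t=\|Cz^{(t)}-c\|+\nu(x^{(t)}).$$
The construction maintains
$$\|x^{(t)}\|\le\rho^t, \tag{11}$$
$$\nu(v_{J_t})\le5\Psi_t\rho^{-t}\|v\|\quad\text{for all }v\in\mathbb R^r, \tag{12}$$
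$$\Psi_0\le\alpha^t\Psi_t. \tag{13}$$
These hold at $t=0$ with $J_0=\emptyset$ and $\Delta^{(0)}=O$. At $t=m$, (8), (11) and (13) give (10). It remains to pass from $t$ to $t+1$. We drop the index $t$ from $J,\Delta,z,x,\Psi$.

*Choice of the group.* Apply Proposition 5.3 to $x$ with $L=\frac{15}{14}\Psi\rho^{-t-1}$. The resulting set $A$ is disjoint from $J$. Put $J'=J\cup A$. Since $\nu(x)\le\Psi$,
$$\|z_{\bar J'}\|=\|x-x_A\|\le\tfrac{14}{15}\rho^{t+1}. \tag{14}$$
By (12), applied to $v_J$, and the Cauchy–Schwarz inequality,
$$\nu(v_{J'})\le\Psi\rho^{-t-1}\big(\tfrac58\|v_J\|+\tfrac{15}{14}\|v_A\|\big)\le\tfrac54\Psi\rho^{-t-1}\|v\|. \tag{15}$$
In particular, with $\varepsilon=5h/(4\rho)$,
$$\|v\|\le h\rho^t\quad\Longrightarrow\quad\nu(v_{J'})\le\varepsilon\Psi. \tag{16}$$

*Three candidates.* Apply Proposition 5.2 to $x_A$. It gives $\Delta'\in\mathcal D$, zero outside $A$, such that $p=M\Delta'x_A$ satisfies
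$$\nu(x_A)\le1.8\big(\|Cp\|+\nu(p)\big). \tag{17}$$
For $\theta\in\{0,+1,-1\}$, the matrix $\Delta^\theta=\Delta+\theta\Delta'$ belongs to $\mathcal D$. Write $(I-\beta M\Delta^\theta)^{-1}\phi=z+v^\theta$. Then $v^0=0$, and
$$v^\theta=\theta\beta p+\beta M\Delta^\theta v^\theta. \tag{18}$$
From (11) and $\beta\|M\|\le h/(1+h)$ we obtain
$$\|p\|\le h\rho^t,\qquad\|v^\theta\|\le h\rho^t. \tag{19}$$
Choose $\theta$ to maximize
$$\Psi^\theta=\|C(z+v^\theta)-c\|+\nu\big((z+v^\theta)_{\bar J'}\big),$$
and set $J_{t+1}=J'$ and $\Delta^{(t+1)}=\Delta^\theta$. Then $\Psi_{t+1}=\max_\theta\Psi^\theta$. Inequalities (14) and (19) give (11) at $t+1$.

*Loss in one round.* Define the seminorm $\psi(v)=\|Cv\|+\nu(v_{\bar J'})$. The triangle inequality gives
$$\psi(v^+-v^-)\le\Psi^++\Psi^-\le2\Psi_{t+1}.$$
Since $\Delta^\theta$ is zero outside $J'$, it follows from (9), (16) and (19) that
$$\psi(M\Delta^\theta v^\theta)\le\nu(v^\theta_{J'})\le\varepsilon\Psi.$$
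Subtracting the equations (18) for $\theta=\pm1$ therefore yields
$$\psi(p)\le\Psi_{t+1}/\beta+\varepsilon\Psi .$$
Also, $\nu(p_{J'})\le\varepsilon\Psi$ by (16). Hence (17) gives
$$\nu(x_A)\le1.8\,(\Psi_{t+1}/\beta+2\varepsilon\Psi).$$
Finally,
$$\Psi\le\Psi^0+\nu(x_A)\le(1+1.8/\beta)\Psi_{t+1}+4.5\,(h/\rho)\Psi .$$
Thus $\Psi\le\alpha\Psi_{t+1}$, which proves (13) at $t+1$. Since $\alpha\le4$, (15) gives (12) at $t+1$. □

### 5.3 Size-independent guarantee

**Theorem 5.5.** *For the model (3) under Assumption 3.1, the following hold.*

(i) *For every integer $d\ge0$,*
$$V\le4\big(2^{15d}\,W+\delta^{d+1}E\big). \tag{20}$$
*Consequently $W\le V\le8\,W^{1-\kappa}E^\kappa$, with $\kappa$ as in* (1).

(ii) *If $d\ge1$ is an integer with $E\le8^dW$, then $V_\vartheta\le33\,W$ for $\vartheta=121\,d^2$.*

*Proof.* Fix $C$ and $c$. Let $\phi=\phi(\zeta)$ with $\zeta\in\mathcal B$, and write $\omega=\omega(C,c)$.

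(i) Put $M=N/512$. Separating the first $d$ terms in the definition of $\nu_N$ gives
$$\nu_N(\phi)\le512^d\,\nu_M(\phi)+\frac{\delta^{d+1}}{1-\delta}\|C\|R .$$
Apply Proposition 5.4 to $M$ with $\beta=1$, $h=\delta/480$, $\rho=\delta/32$ and $m=3d$. Then
$$\alpha=4,\qquad512^d\alpha^m=2^{15d},\qquad2^{15d}h\rho^m=\delta^{3d+1}/480.$$
Since $M\Delta=N(\Delta/512)$, the first norm on the right of (10) is at most $\omega$. Hence
$$\|C\phi-c\|+\nu_N(\phi)\le2^{15d}\omega+\frac{481}{480}\,\frac{\delta^{d+1}}{1-\delta}\|C\|R .$$
By Proposition 5.1, (7) holds at level $1$ with $a=2\cdot2^{15d}$ and $b=2\delta^{d+1}$. Proposition 4.1 gives (20).

If $W=0$, let $d\to\infty$. Otherwise, define $\lambda\ge0$ by $(2^{15}/\delta)^\lambda=E/W$, and take $d=\lfloor\lambda\rfloor$. Each term in the parentheses in (20) is then at most $2^{15\lambda}W=W^{1-\kappa}E^\kappa$.

(ii) Apply Proposition 5.4 to $M=N/\vartheta$ with $\beta=m=d$, $\rho=1/8$ and $h=1/(120d)$. Here $\beta M\Delta=N\Delta/(121d)$, and
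$$1.8\,\alpha^d=1.8\,\frac{(1+1.8/d)^d}{(1-0.3/d)^d}\le\frac{1.8\exp(1.8)}{0.7}<16 .$$
By Proposition 5.1, (7) holds at level $\vartheta$ with $a=16$ and $b=16\cdot8^{-d}/120$. Proposition 4.1 gives $V_\vartheta\le32(W+8^{-d}E/120)\le33W$. □

Part (ii) measures conservatism by a change of tolerance, in the manner of [6]. The required factor is polylogarithmic in $E/W$ and does not involve the number of members.

**Remark 5.6.** The constants in (1) are not optimized. At $\delta=0.1$ they give only $\kappa\approx0.82$. For small $\delta$, one can apply Proposition 5.4 directly to $M=N$, with $\beta=1$, $h=\delta/(1-\delta)$ and $\rho=h\ln(1/\delta)$. This gives $V\le4\alpha^m(W+\rho^{m+1}E)$ for all $m$. Hence the inequalities in (1) also hold with the exponent
$$\frac{\ln\alpha}{\ln(1/\rho)}=\frac{\ln2.8+o(1)}{\ln(1/\delta)}\qquad(\delta\to0).$$
■

**Remark 5.7.** The estimates of this section use no property of $N$ other than $\|N\|\le\delta$. They therefore hold for every real system of the form (4) with this norm bound. An example is $(A_0+\mathrm{Diag}(\theta))z=b$ with $|\theta_i|\le1$, studied in [3], provided that $\|A_0^{-1}\|\le\delta$. ■

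## 6 Limits of polynomial-time bounds

In this section the load is certain and $\mu=1$. In the complexity statements, an instance is given by rational data $\widetilde K_i$, $\delta_i$, $\widetilde f$ and $G$.

### 6.1 A family of trusses

We use plane trusses whose free nodes lie on horizontal rollers and whose bars may cross. Each non-vertical bar acts as a spring between two horizontal displacements, and its cross-section can be chosen to give any positive spring constant.

**Lemma 6.1.** *Let $0<\tau\le\min\{1/80,\delta/4\}$. Take a finite set of sites $v$ with weights $p_v>0$, and two sites $o,o'$ of equal weight $p$. Declare some sites uncertain. Let $T$ be symmetric with zero diagonal, and suppose that $\sum_{v'}|T_{vv'}|\le2\tau p_v$ for all $v$. Put*
$$\Lambda(x)=I+2\tau\,\mathrm{Diag}(x)-\big(T_{vv'}/\sqrt{p_vp_{v'}}\big)_{v,v'},$$
*where $x_v\in[-1,1]$ at uncertain sites and $x_v=0$ elsewhere.*

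*Then $\|\Lambda(x)-I\|\le4\tau$. There is a truss, with one uncertain bar of tolerance $4\tau$ and parameter $x_v$ for each uncertain site, in which one nodal displacement equals $(\Lambda(x)^{-1})_{o'o}$. For this displacement, $1\le(1-\delta)E\le6$.*

*Proof.* The last matrix in $\Lambda(x)$ is symmetric and similar to $\mathrm{Diag}(p_v)^{-1}T$. Its norm is therefore at most $2\tau$, which proves the first assertion.

For each site take two nodes $v^+,v^-$, and insert the following springs.

- If $T_{vv'}>0$, join $v^+$ to $v'^+$ and $v^-$ to $v'^-$. If $T_{vv'}<0$, join $v^+$ to $v'^-$ and $v^-$ to $v'^+$. Each spring has constant $|T_{vv'}|$.
- Join each of $v^\pm$ to a support, with constant $p_v/2-\sum_{v'}|T_{vv'}|\ge p_v/4$.
- Join $v^+$ to $v^-$, with constant $(p_v/4)(1+4\tau x_v)$.

Apply the forces $\pm p$ at $o^\pm$, and observe the node $o'^+$. By symmetry, the displacements at $v^\pm$ have the form $\pm u_v$. Equilibrium reads
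$$p_v(1+2\tau x_v)u_v-\sum_{v'}T_{vv'}u_{v'}=\begin{cases}p,&v=o,\\0,&v\ne o.\end{cases}$$
Hence $u_{o'}=(\Lambda(x)^{-1})_{o'o}$.

The support springs alone give $R^2\le8p$ and $\Gamma\le4/p$. Conversely, $R^2=2p(\Lambda(0)^{-1})_{oo}\ge2p$. The diagonal entry of $\widetilde K$ at $o'^+$ is $3p/4$, so $\Gamma\ge4/(3p)$. Thus $1\le R^2\Gamma\le36$. □

We shall use the following consequence of block Gaussian elimination. Let $\Lambda$ be symmetric and block tridiagonal, with subdiagonal blocks $L_1,\dots,L_k$ and $\|\Lambda-I\|\le4\tau$. Then
$$(\Lambda^{-1})_{k0}=(-1)^kS_k^{-1}L_kS_{k-1}^{-1}\cdots L_1S_0^{-1},\qquad\|S_j^{-1}-I\|\le\frac{4\tau}{1-4\tau}. \tag{21}$$
The estimate holds because each inverse pivot $S_j^{-1}$ is a diagonal block of the inverse of a leading principal submatrix.

### 6.2 Optimality of the exponent

**Theorem 6.2.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Fix $\delta\in(0,1)$, $c_1\ge1$ and $\varepsilon\in(0,1)$. Consider trusses with independent tolerances at most $\delta$, a certain load and one observed nodal displacement. Each of the following tasks is NP-hard:*

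(a) *computing $U$ with $W\le U\le c_1W^{1-c_0\kappa}E^{c_0\kappa}$, where $\kappa=\kappa(\delta)$;*

(b) *computing $U$ with $W\le U\le2^{s^{1-\varepsilon}}W$.*

*Proof.* For a cubic graph on $n$ vertices, let $\chi\in[1/2,1]$ be the largest fraction of edges in a cut. Maximum cut is APX-hard on cubic graphs [1]. Hence there is $\gamma>1$ such that finding a number in $[\chi/\gamma^3,\gamma^3\chi]$ is NP-hard.

Let $Q$ be the graph Laplacian divided by $6$. Its absolute row sums equal $1$. Since $Q\succeq O$,
$$\max_{x,y\in[-1,1]^n}|y^{\rm T}Qx|/n=\max_{x\in\{\pm1\}^n}x^{\rm T}Qx/n=\chi.$$
Fix an absolute constant $\tau_0\in(0,1/160]$ with $48\tau_0\le1-1/\gamma$. Choose a rational $\tau\in[\tau_0\delta/2,\tau_0\delta]$.

Take sites $o=o_0,o_1,\dots,o_m=o'$ of weight $2n$. Between $o_{j-1}$ and $o_j$, insert new sites $a_i,a_i',b_i,b_i'$ $(i=1,\dots,n)$ of weight $1$. Only $a_i$ and $b_i$ are uncertain, with parameters $x_i$ and $y_i$, chosen independently in each of the $m$ stages. The nonzero couplings are
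$$T_{o_{j-1}a_i}=T_{o_{j-1}a_i'}=\tau,\qquad T_{b_ko_j}=-T_{b_k'o_j}=\tau,$$
$$T_{a_ib_k}=T_{a_ib_k'}=-T_{a_i'b_k}=-T_{a_i'b_k'}=\tau Q_{ik}/2. \tag{22}$$
Lemma 6.1 applies and gives a truss with $s=O(nm)$ bars.

Replace each pair of coordinates $(a_i,a_i')$ or $(b_i,b_i')$ by its sum and its difference, divided by $\sqrt2$. Within a stage, order the blocks as follows: the sums for $a$, the differences for $a$, the sums for $b$, the differences for $b$, and $o_j$. Then $\Lambda$ is block tridiagonal with $S_0=1$. Up to sign, the five subdiagonal blocks of a stage are
$$\tau\mathbf 1/\sqrt n,\qquad\tau\,\mathrm{Diag}(x),\qquad\tau Q,\qquad\tau\,\mathrm{Diag}(y),\qquad\tau\mathbf 1^{\rm T}/\sqrt n,$$
where $\mathbf 1$ is the vector of ones.

By (21), the response is a product of $m$ scalars of the form
$$\pm\tau^5(y^{\rm T}Qx/n+\sigma),\qquad|\sigma|\le(1-4\tau)^{-5}-1\le24\tau.$$
The nominal response is zero. Hence $W$ lies between one half of the largest absolute response and that response itself. Since $\chi+24\tau\le\gamma\chi$ and $\chi-24\tau\ge\max\{\chi/\gamma,1/3\}$, we obtain
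$$\tfrac12(\tau^5\chi/\gamma)^m\le W\le(\tau^5\gamma\chi)^m,\qquad\frac EW\le\frac{12}{1-\delta}(3\tau^{-5})^m. \tag{23}$$

The product $\kappa(\delta)\ln(3\tau^{-5})$ is bounded by an absolute constant. We may therefore choose an absolute $c_0$ such that $(3\tau^{-5})^{c_0\kappa}\le\gamma$.

In case (a), a sufficiently large constant $m$ now gives $U/W\le\gamma^{2m}$. In case (b), the same holds when $m$ is a sufficiently large constant multiple of $n^{\lceil1/\varepsilon\rceil}$. We may also assume $\gamma^{2m}\ge2$. By (23), the number $\tau^{-5}U^{1/m}$ then lies in $[\chi/\gamma^3,\gamma^3\chi]$. □

### 6.3 Repeated parameters

Theorem 5.5 uses the freedom to choose the blocks $\Delta_i$ fully and independently. In this subsection one scalar parameter acts on several deformation modes, and $W$ refers to this smaller uncertainty set.

**Example 6.3 (a beam with one modulus).** Consider a cantilever consisting of one beam element, so that $B$ is an invertible $3\times3$ matrix. With the modes ordered as in [12, section 6.3], take the axial load $\widetilde f=B^{\rm T}e_1$. Observe $e_3^{\rm T}Bu$, which is a multiple of the tip rotation. Here $e_j$ is the $j$th unit vector. If $\Delta$ is a multiple of the identity, the response is always zero, so $W=0$.

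Take the tolerance $\delta$, and consider the two vectors $q=\pm\delta e_3$, for which $z=e_1-q$. Both satisfy $\|q\|\le\delta\|z\|$. Every entry of $qz^{\rm T}-zq^{\rm T}$ has average zero over the two vectors, and these entries include the additional equality constraints of [12].

Testing the matrix inequality on the two vectors and averaging gives $P\ge\delta^2+\widehat u^2$. Hence the SDP bound of [12] is at least $\delta$, and no inequality of the form (1) holds. ■

When a parameter can be repeated arbitrarily often, the failure is not specific to the SDP.

**Proposition 6.4.** *Fix $\delta\in(0,1)$. Consider trusses with tolerances at most $\delta$ in which prescribed groups of bars, of unrestricted size, share a parameter. There is $c_2>0$, depending only on $\delta$, such that for every $\varepsilon\in(0,c_2)$ it is NP-hard to distinguish $W\ge c_2E$ from $W\le\varepsilon E$.*

*Proof.* Consider cubic forms
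$$\pi(x)=\frac1n\sum\sigma_{ijk}x_ix_jx_k,$$
where the sum runs over a list of $n$ triples of distinct indices, with signs $\sigma_{ijk}$. By Håstad's theorem [10], for every fixed $\varepsilon\in(0,0.1]$ it is NP-hard to distinguish $\max\pi\ge1-\varepsilon$ from $\max\pi\le\varepsilon$, where the maximum is over sign vectors.

We may assume that each triple is listed in all six orders. In the second case, $|\pi|\le\varepsilon$ on the whole cube, because $\pi$ is odd and affine in each variable. Polarization then gives
$$\Big|\frac1n\sum\sigma_{ijk}x_iy_jz_k\Big|\le\frac{3^3}{3!}\,\varepsilon\le5\varepsilon \tag{24}$$
for all $x,y,z$ in the cube.

Fix a rational $\tau$ as in Lemma 6.1, and take sites $o,o'$ of weight $2n$. For each triple, connect them by a chain of three pairs of sites of weight $1$. Use the couplings of section 6.2, with $Q$ replaced by the number $1$ in (22), and multiply the couplings to $o'$ by $\sigma_{ijk}$. The first sites of the three pairs carry the shared parameters $x_i,x_j,x_k$.

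In sum and difference coordinates, each chain is a $6\times6$ tridiagonal matrix. Let $g(x_i,x_j,x_k)$ be the corner entry of its inverse. The function $g$ is the same for all chains. The chain matrix differs from $I$ by an affine function whose four coefficient matrices have total norm at most $7\tau$. By the Neumann series, the absolute values of the Taylor coefficients of $g$ sum to at most $2$. By (21),
$$g(a,b,c)=\pm\tau^5abc\,(1+\sigma),\qquad|\sigma|\le(1-4\tau)^{-6}-1<0.37,$$
with a fixed sign.

Eliminating the chains leaves a $2\times2$ Schur complement $S$ with eigenvalues in $[0.95,1.05]$. The response equals
$$\frac{\tau^2}{\det S}\cdot\frac1n\sum\sigma_{ijk}\,g(x_i,x_j,x_k),$$
and it vanishes at $x=0$.

In the first case, a maximizing sign vector gives $W\ge\tau^7/5$. In the second case, apply (24) to each monomial of $g$, using componentwise powers of $x$. This gives $W\le10\tau^2\varepsilon/0.95^2\le\varepsilon$. Since $1\le E\le6/(1-\delta)$, the assertion holds with $c_2=(1-\delta)\tau^7/30$. □

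Thus, unless P = NP, no polynomial-time upper bound $U$ for this class can satisfy $U/E\to0$ uniformly as $W/E\to0$.

## 7 Conclusions

For trusses with independent stiffness tolerances below one and load parameters in a product of balls, the SDP bounding ellipsoid satisfies $V\le8W^{1-\kappa}E^\kappa$, with constants that do not depend on the structure. The same holds for finite element models with independent matrix intervals. Unless P = NP, the best exponent attainable in polynomial time is of order $1/\log(2/\delta)$, and the SDP attains this order.

Two questions remain open. The first is the best constant in the exponent: the present one is too large to account quantitatively for the accuracy observed at practical tolerances. The second concerns parameters repeated a bounded number of times, as for beams with one modulus. The existing SDP has no guarantee of the form (1) there, but our hardness results do not exclude a stronger polynomial-time relaxation that has one.
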